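\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\Ee}{\mathcal E}
\newcommand{\ee}{\varepsilon}
\newcommand{\Hh}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Near-optimal finite pools of e-variables\\ for properly constrained hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
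\maketitle

\begin{abstract}\noindent
For a hypothesis defined by finitely many regular equality constraints, \citet{clerico2024} identified the smallest pool of e-variables to which a testing game can be restricted at no cost. We study how much further this pool can shrink when the player may randomise and accepts a loss $\ee\in(0,1]$ of expected reward per round. If the optimal pool has dimension $m$, then $(C/\ee)^{m/2}$ e-variables always suffice and $(c/(m\ee))^{m/2}$ are always needed, where $c$ and $C$ are absolute constants. Up to these constants, both bounds are attained, the second one for $\ee\le1/m$. When $\ee$ lies between $m^{-1/5}$ and a small absolute constant, every such hypothesis needs $m^{c/\ee}$ e-variables, while $m^{C/\ee}$ suffice to test whether a random vector in a cube is centred. We apply the results to tests for the mean of bounded and heavy-tailed observations.
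\end{abstract}

\section{Introduction}\label{sec:intro}
In testing by betting, evidence against a null hypothesis is collected by a player who commits to an \emph{e-variable} before each observation, and is paid the logarithm of its value \citep{grunwald2024,ramdas2024}. A strategy is easier to design when there are few e-variables to choose from. This led \citet{clerico2024,clerico2025} to the notion of \emph{optimal e-class}, the smallest pool in which every e-variable has a pointwise upper bound. For \emph{properly constrained} hypotheses, which prescribe the expectations of finitely many continuous functions, \citet{clerico2024} proved that this pool is a finite-dimensional convex set of affine functions of the constraints. The description has since been extended to measurable constraints by \citet{larsson2026}, and to e-processes for conditional hypotheses by \citet{clerico2026}.

These results settle the matter if no loss is tolerated, since no element of the optimal e-class can be removed. They leave the player with a continuum of choices, however, and do not say what a further restriction would cost. The present work addresses this question. We allow a loss of $\ee\in(0,1]$ per round, on average over the player's own randomisation, and ask for the size $N_\Hh(\ee)$ of the smallest adequate pool. The same number answers a statistical question: how many e-variables must be listed in advance so that, whatever the alternative, one of them has a growth rate within $\ee$ of the best possible?

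Let the optimal e-class of a properly constrained hypothesis have dimension $m$. A player who does not randomise needs about $\ee^{-m}$ e-variables. We prove that
$$(8m\ee)^{-m/2}\le N_\Hh(\ee)\le(C/\ee)^{m/2}\,,$$
where $C$ depends neither on the constraints nor on $m$. Up to factors exponential in $m$, the upper bound is attained by a simple hypothesis on $m+1$ points. In the same sense, for $\ee\le1/m$, the lower bound is attained by the hypothesis that a random vector in a cube is centred. For larger $\ee$ the lower bound above is void, and one might hope for hypotheses of large dimension with very small pools. We show that every properly constrained hypothesis satisfies
$$N_\Hh(\ee)\ge m^{c/\ee}\qquad\text{for }m^{-1/5}\le\ee\le\ee_0\,,$$
with $c$ and $\ee_0$ absolute constants. The cube shows that only the value of $c$ can be improved. For $\ee$ between $1/m$ and $m^{-1/5}$, our bounds on the smallest possible value of $\log N_\Hh(\ee)$ still differ by a logarithmic factor.

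The closest earlier results concern covering numbers. For a simple hypothesis on $m+1$ points, $N_\Hh(\ee)$ is the covering number of the probability simplex in Kullback--Leibler divergence, which \citet{tang2022} placed between $(c/\ee)^{m/2}$ and $(C\log(m+1)/\ee)^{m/2}$. \citet{compton2026} introduced \emph{ratio covers} of convex sets to pass from Hellinger distance to divergence for mixtures of finitely many densities, and we borrow this idea. An optimal e-class, however, can be an arbitrary convex body, with no bound on its number of extreme points or facets. For such bodies, \citet{dai2024} obtained nets of the right order in a metric closely related to the one we use, with constants that depend on the dimension. Our upper bound rests on a covering theorem for all convex bodies with an absolute constant. In this respect it is analogous to the theorem of \citet{naszodi2020} on approximation by polytopes, whose proof also uses a reverse Santal\'o inequality. We are not aware of earlier lower bounds on $N_\Hh(\ee)$ that hold for all properly constrained hypotheses.

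\subsection{Structure}
Section~\ref{sec:PCH} recalls the setting. Section~\ref{sec:approx} introduces approximately majorising e-classes, and Section~\ref{sec:main} states the main results. The upper bound is proved in Section~\ref{sec:cover} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:ext} carries the upper bound over to inequality constraints and to convex families of distributions. Section~\ref{sec:mean} treats tests for the mean, including the example that matches the lower bounds. Open questions are collected in Section~\ref{sec:concl}. The results that we quote from convex geometry are stated in Appendix~\ref{app:tech}.

\subsection{Notation}
The sample space $\X$ is a closed subset of a Euclidean space, and $\langle P,\phi\rangle$ is the expectation of $\phi$ under a Borel probability measure $P$ on $\X$. We reserve $\Ex$ and $\Pp$ for auxiliary randomness. We write $f\succeq g$ if $f\ge g$ everywhere on $\X$. The Euclidean norm is $\|\cdot\|$, the cardinality of a set $A$ is $\#A$, and $A-A=\{a-a':a,a'\in A\}$. A \emph{convex body} is a compact convex set with non-empty interior, and the polar of a set $B$ is $B^\circ=\{y:y\cdot v\le1\text{ for all }v\in B\}$. For probability vectors, $\KL(p|q)=\sum_jp_j\log(p_j/q_j)$. Logarithms are natural unless a base is shown, and $0^0=1$. The letters $c$ and $C$ stand for positive absolute constants.

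\section{Properly constrained hypotheses}\label{sec:PCH}
We use the terminology of \citet{clerico2024}. A \emph{hypothesis} $\Hh$ is a non-empty set of Borel probability measures on $\X$. An \emph{e-variable} is a Borel map $E:\X\to[0,+\infty)$ with $\langle P,E\rangle\le1$ for all $P\in\Hh$, and an \emph{e-class} is a set of e-variables. An e-class is \emph{majorising} if, for each e-variable $E$, it contains some $E'\succeq E$. It is \emph{optimal} if, in addition, it lies in every majorising e-class. The hypothesis is \emph{properly constrained} if
$$\Hh=\{P\,:\,\langle P,\|\Phi\|\rangle<+\infty\,,\ \langle P,\Phi\rangle=0\}$$
for a continuous $\Phi:\X\to\R^d$ such that $0$ is in the relative interior of $\conv\Phi(\X)$.

\begin{proposition}[\citealp{clerico2024}, Theorem 1]\label{prop:dual}
The optimal e-class of a properly constrained hypothesis is $\{E_\lambda:\lambda\in\Lambda\}$, where $E_\lambda=1-\lambda\cdot\Phi$ and $\Lambda=\{\lambda:E_\lambda\succeq0\}$.
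\end{proposition}

\begin{definition}[Dimension]
The \emph{dimension} of a properly constrained hypothesis is the affine dimension $m$ of its optimal e-class.
\end{definition}

The dimension is at most the number of constraints, and it can be smaller: for $\X=\R$ and $\Phi(x)=x$ it is zero. We always assume that $m\ge1$.

Everything we study depends on $\Hh$ only through its optimal e-class, which allows the following normalisation. Regard $\Phi$ as a map into the span of $\Phi(\X)$. Then $0$ is interior to $\conv\Phi(\X)$, so $\Lambda$ is compact and $\lambda\mapsto E_\lambda$ is injective. Next, replace $\Phi$ with its orthogonal projection onto the span of $\Lambda$, which leaves the optimal e-class unchanged. From now on, therefore,
\begin{equation}\label{eq:normal}
\Phi:\X\to\R^m\,,\qquad0\in\inter\conv\Phi(\X)\,,\qquad\Lambda\subseteq\R^m\text{ is a convex body containing }0\,.
\end{equation}

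\section{Approximately majorising e-classes}\label{sec:approx}
A player restricted to a majorising e-class can match any move of an unrestricted opponent, whatever the next observation is. We relax this by letting her draw her move at random, and fall short by $\ee$ in expected reward.

\begin{definition}[$\ee$-majorising e-classes]\label{def:eps}
An e-class $\Ee$ is \emph{$\ee$-majorising} if, for every e-variable $E$, there is a finitely supported probability $\rho$ on $\Ee$ such that
\begin{equation}\label{eq:def}
\prod_{Z\in\Ee}Z^{\rho(Z)}\succeq e^{-\ee}E\,.
\end{equation}
The least cardinality of such an e-class is $N_\Hh(\ee)$. We write $N^{\det}_\Hh(\ee)$ for the corresponding number when $\rho$ is required to be a Dirac mass.
\end{definition}

In other words, a draw $Z\sim\rho$ satisfies $\Ex\log Z(x)\ge\log E(x)-\ee$ for all $x$. Randomisation is useless when $\ee=0$. Indeed, if $E$ belongs to the optimal e-class, \eqref{eq:def} forces equality between the arithmetic and geometric means, and so $Z=E$ almost surely.

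For a properly constrained hypothesis, we call a finite set $A\subseteq\Lambda$ an \emph{$\ee$-pool} if $\{E_\lambda:\lambda\in A\}$ is $\ee$-majorising. By Proposition~\ref{prop:dual}, both $E$ and the elements of $\Ee$ in Definition~\ref{def:eps} can be replaced with majorisers from the optimal e-class. Hence $N_\Hh(\ee)$ is the size of the smallest $\ee$-pool.

No alternative hypothesis appears in Definition~\ref{def:eps}. Nonetheless, it can be restated in terms of growth rates.

\begin{lemma}\label{lemma:growth}
For any hypothesis, a finite e-class $\Ee$ is $\ee$-majorising if, and only if,
\begin{equation}\label{eq:growth}
\max_{Z\in\Ee}\langle Q,\log Z\rangle\ge\langle Q,\log E\rangle-\ee
\end{equation}
for every e-variable $E$ and every finitely supported probability $Q$ on $\X$. For a properly constrained hypothesis, \eqref{eq:growth} then holds for all $Q$ with $\langle Q,\log(1+\|\Phi\|)\rangle<+\infty$.
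\end{lemma}
\begin{proof}
Taking logarithms in \eqref{eq:def} and integrating gives \eqref{eq:growth}. For the last claim, the integrals are well defined in $[-\infty,+\infty)$ because every e-variable is bounded by a multiple of $1+\|\Phi\|$.

Conversely, fix $E$, which we may assume is not identically zero. For a non-empty finite $S\subseteq\{E>0\}$ and $M>0$, consider the matrix $g(x,Z)=\max\{\log(Z(x)/E(x)),-M\}$ on $S\times\Ee$. By \eqref{eq:growth} and von Neumann's minimax theorem, there is a $\rho$ with $\sum_Z\rho(Z)g(x,Z)\ge-\ee$ for all $x\in S$. The set of these $\rho$ is compact, and it shrinks as $S$ and $M$ grow. So some $\rho$ works for all $S$ and $M$, and it satisfies \eqref{eq:def}.
\end{proof}

We now translate the problem into the geometry of $\Lambda$.

\begin{definition}[Affine partitions]
An \emph{affine partition} of a convex body $K$ is a finite family $f=(f_j)$ of affine functions that are non-negative on $K$ and sum to $1$. For $\lambda\in K$, $f(\lambda)$ denotes the probability vector $(f_j(\lambda))_j$.
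\end{definition}

\begin{lemma}\label{lemma:affine}
Let $A$ be an $\ee$-pool for a properly constrained hypothesis, and fix $\lambda\in\Lambda$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] For every affine $g$ that is non-negative on $\Lambda$, some $\lambda'\in A$ has $g(\lambda')\ge e^{-\ee}g(\lambda)$.
\item[(b)] For every affine partition $f$ of $\Lambda$, some $\lambda'\in A$ has $\KL(f(\lambda)|f(\lambda'))\le\ee$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho$ be a probability on $A$ for which \eqref{eq:def} holds with $E=E_\lambda$. We claim that
\begin{equation}\label{eq:holder}
\prod_{\lambda'\in A}g(\lambda')^{\rho(\lambda')}\ge e^{-\ee}g(\lambda)
\end{equation}
for every affine $g$ that is non-negative on $\Lambda$. By continuity and homogeneity, we can assume that $g>0$ on $\Lambda$ and $g(0)=1$. Then $g(u)=1-u\cdot y$ with $\max_{u\in\Lambda}u\cdot y<1$, so $y$ is interior to $\Lambda^\circ$. By \eqref{eq:normal} and the bipolar theorem, $\Lambda^\circ$ is the closure of $\conv\Phi(\X)$. Thus $y\in\conv\Phi(\X)$, and there is a finitely supported $P$ with $g(u)=\langle P,E_u\rangle$ for all $u$. Integrating \eqref{eq:def} against $P$ and using H\"older's inequality gives \eqref{eq:holder}.

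Part (a) follows at once. For (b), whenever $f_j(\lambda)>0$, \eqref{eq:holder} gives $\sum_{\lambda'}\rho(\lambda')\log(f_j(\lambda)/f_j(\lambda'))\le\ee$. Multiplying by $f_j(\lambda)$ and summing over $j$ shows that the $\rho$-average of $\KL(f(\lambda)|f(\lambda'))$ is at most $\ee$.
\end{proof}

As a benchmark, we first treat a player who does not randomise. The tool is a version of the ratio covering theorem of \citet{compton2026}, for which we include a short proof.

\begin{lemma}\label{lemma:ratio}
Let $U\subseteq\R^m$ be a convex body and $t>0$. There is a set $A\subseteq U$ with $\#A\le(2+4/t)^m$ and the following property. For each $\lambda\in U$ there is $\lambda'\in A$ such that $g(\lambda)\le(1+t)g(\lambda')$ for every affine $g$ that is non-negative on $U$.
\end{lemma}
\begin{proof}
By Fubini's theorem, $\int_U\vol(U\cap(2z-U))\,dz=2^{-m}\vol(U)^2$. So there is $z\in U$ for which the symmetric convex set $S=(U-z)\cap(z-U)$ has volume at least $2^{-m}\vol(U)$. Take a maximal family of points $\lambda_i\in U$ such that the sets $\lambda_i+\frac t2S$ are disjoint. These sets lie in $U+\frac t2(U-z)$, whose volume is $(1+t/2)^m\vol(U)$, so there are at most $(2+4/t)^m$ of them. Let $A$ consist of the points $\lambda_i'=(\lambda_i+tz)/(1+t)$.

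By maximality, each $\lambda\in U$ lies in some $\lambda_i+tS$. Hence $\lambda=\lambda_i+t(z-u)$ with $u\in U$, and $(1+t)g(\lambda_i')=g(\lambda)+tg(u)\ge g(\lambda)$.
\end{proof}

\begin{proposition}\label{prop:det}
Let $\Hh$ be properly constrained, with dimension $m$. For $\ee>0$ and $t=e^\ee-1$, we have $t^{-m}\le N_\Hh^{\det}(\ee)\le(2+4/t)^m$.
\end{proposition}
\begin{proof}
The upper bound is Lemma~\ref{lemma:ratio} with $U=\Lambda$. If $(1+t)E_{\lambda'}\succeq E_\lambda$, then $u=((1+t)\lambda'-\lambda)/t$ satisfies $E_u\succeq0$. So $\lambda$ lies in $(1+t)\lambda'-t\Lambda$, a set of volume $t^m\vol(\Lambda)$. The lower bound follows.
\end{proof}

\section{Size of the smallest pool}\label{sec:main}
We can now state our main results. The first shows that randomisation halves the exponent in Proposition~\ref{prop:det}, whatever the shape of the optimal e-class.

\begin{theorem}\label{thm:main}
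Let $\Hh$ be properly constrained, with dimension $m$. For every $\ee\in(0,1]$,
$$\max_{1\le k\le m}(8k\ee)^{-k/2}\le N_\Hh(\ee)\le\big(816/\sqrt\ee\big)^m\,.$$
\end{theorem}

For fixed $\ee$, this lower bound stays bounded as $m$ grows. The second result gives a power of $m$ whose exponent is proportional to $1/\ee$.

\begin{theorem}\label{thm:high}
There are absolute constants $c>0$ and $\ee_0\in(0,2^{-11}]$ such that every properly constrained hypothesis of dimension $m$ satisfies
$$N_\Hh(\ee)\ge m^{c/\ee}\qquad\text{whenever }m^{-1/5}\le\ee\le\ee_0\,.$$
\end{theorem}

To describe how sharp these bounds are, let $N^+(m,\ee)$ and $N^-(m,\ee)$ be the largest and the smallest value of $N_\Hh(\ee)$ among all properly constrained hypotheses of dimension $m$.

\begin{theorem}\label{thm:extreme}
With absolute constants $c$ and $C$, and with $\ee_0$ as above,
\begin{align*}
\text{(i)}\quad&\big|\log N^+(m,\ee)-\tfrac m2\log\tfrac1\ee\big|\le Cm&&\text{for }0<\ee\le1\,;\\
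\text{(ii)}\quad&\big|\log N^-(m,\ee)-\tfrac m2\log\tfrac1{m\ee}\big|\le Cm&&\text{for }0<\ee\le1/m\,;\\
\text{(iii)}\quad&\tfrac c\ee\log m\le\log N^-(m,\ee)\le\tfrac3\ee\log m&&\text{for }m^{-1/5}\le\ee\le\ee_0\,;\\
\text{(iv)}\quad&\tfrac c\ee\le\log N^-(m,\ee)\le\tfrac3\ee\log(6m\ee)&&\text{for }1/m\le\ee\le\ee_0\,.
\end{align*}
\end{theorem}

The two halves of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:cover} and~\ref{sec:volume}, and Theorem~\ref{thm:high} in Section~\ref{sec:highdim}. The proof of Theorem~\ref{thm:extreme} is completed in Section~\ref{sec:cube}, once the extremal examples are available. We have not tried to optimise the numerical constants.

\section{Covering a convex body}\label{sec:cover}
In this section $K\subseteq\R^m$ is any convex body. We endow it with the largest Hellinger distance that an affine partition can produce,
$$h(\lambda,\lambda')=\sup_f\big\|\sqrt{f(\lambda)}-\sqrt{f(\lambda')}\big\|\,,$$
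where square roots are taken component-wise. Clearly $h$ is symmetric and satisfies the triangle inequality. The function $h(\lambda,\cdot)^2$ is a supremum of continuous convex functions, it vanishes at $\lambda$, and it is bounded by $2$. It follows that, for $r>0$, the ball $U(\lambda,r)=\{\lambda'\in K:h(\lambda,\lambda')\le r\}$ is a convex body. It also follows that $U(\lambda,r)\supseteq\lambda+\frac14(U(\lambda,2r)-\lambda)$, so
\begin{equation}\label{eq:doubling}
\vol U(\lambda,2r)\le4^m\vol U(\lambda,r)\,.
\end{equation}

Balls of equal radius can have very different volumes, so Lebesgue measure is not suited to counting them. We use a measure built from inscribed ellipses. For $\lambda\in\inter K$, let
\begin{equation}\label{eq:B}
B_\lambda=\big\{v\in\R^m\,:\,\text{for some }a\in\R^m,\ \lambda-a+a\cos\theta+v\sin\theta\in K\text{ for all }\theta\big\}\,.
\end{equation}
By Lemma~\ref{lemma:BLMR}, this is a symmetric convex body that depends continuously on $\lambda$. Let $\nu$ be the measure on $\inter K$ with density $1/\vol(B_\lambda)$. Lemmas~\ref{lemma:BLMR} and~\ref{lemma:kup} bound its mass independently of $K$:
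\begin{equation}\label{eq:mass}
\nu(K)\le\frac{m!}{\pi^m}\int_{\inter K}\vol(B_\lambda^\circ)\,d\lambda=2^m\,.
\end{equation}
The main step is to show that every ball, including those centred on the boundary, has a large $\nu$-measure.

\begin{lemma}\label{lemma:ball}
For every $\lambda_0\in K$ and $r\in(0,1/2]$, we have $\nu(U(\lambda_0,r))\ge(2r/17)^m$.
\end{lemma}
\begin{proof}
Write $U=U(\lambda_0,r)$ and $U'=U(\lambda_0,2r)$. Fix $\lambda\in U\cap\inter K$ and $v\in B_\lambda$, take $a$ as in \eqref{eq:B}, and let $\bar\lambda=\lambda-2a\in K$. Setting $s=\tan(\theta/2)$ in \eqref{eq:B} shows that
$$\gamma_s=\frac{\lambda+2sv+s^2\bar\lambda}{1+s^2}\in K\qquad\text{for all }s\in\R\,.$$
Let $f$ be an affine partition, and let $\ell_j$ be the linear part of $f_j$. The polynomial
$$(1+s^2)f_j(\gamma_s)=f_j(\lambda)+2s\,\ell_j(v)+s^2f_j(\bar\lambda)$$
is non-negative on $\R$, so $\ell_j(v)^2\le f_j(\lambda)f_j(\bar\lambda)$. Its value thus lies between the two numbers $\big(\sqrt{f_j(\lambda)}\pm|s|\sqrt{f_j(\bar\lambda)}\big)^2$, and
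$$\Big|\sqrt{(1+s^2)f_j(\gamma_s)}-\sqrt{f_j(\lambda)}\Big|\le|s|\sqrt{f_j(\bar\lambda)}\,.$$
Both $\sqrt{f(\bar\lambda)}$ and $\sqrt{f(\gamma_s)}$ are unit vectors. Therefore
$$h(\lambda,\gamma_s)\le|s|+\big(\sqrt{1+s^2}-1\big)\le2|s|\,.$$

Now take $s=r/2$. Then $\gamma_s$ and $\gamma_{-s}$ lie in $U'$, and their difference is $4sv/(1+s^2)$. Since $v\in B_\lambda$ was arbitrary, $\frac{4s}{1+s^2}B_\lambda\subseteq U'-U'$. We have $\frac{4s}{1+s^2}\ge\frac{32r}{17}$, because $s\le1/4$. By Lemma~\ref{lemma:RS} and \eqref{eq:doubling},
$$(32r/17)^m\vol(B_\lambda)\le4^m\vol(U')\le16^m\vol(U)\,.$$
So the density of $\nu$ is at least $(2r/17)^m/\vol(U)$ almost everywhere on $U$.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $K\subseteq\R^m$ be a convex body and $\ee\in(0,1]$. There is $A\subseteq K$, with $\#A\le(816/\sqrt\ee)^m$, such that every $\lambda\in K$ has a $\lambda'\in A$ for which
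$$\KL(f(\lambda)|f(\lambda'))\le\ee\qquad\text{for all affine partitions }f\text{ of }K\,.$$
\end{proposition}
\begin{proof}
Let $r=\sqrt\ee/8$. By \eqref{eq:mass} and Lemma~\ref{lemma:ball}, a family of disjoint balls of radius $r$ has at most $(17/r)^m$ members. Take a maximal one. The balls of radius $2r$ with the same centres cover $K$. Apply Lemma~\ref{lemma:ratio} with $t=1$ to each of these, and let $A$ be the union of the resulting sets. Then $\#A\le(6\cdot17/r)^m=(816/\sqrt\ee)^m$.

Each $\lambda\in K$ has a $\lambda'\in A$ such that $h(\lambda,\lambda')\le4r$ and $f_j(\lambda)\le2f_j(\lambda')$ for all $f$ and $j$. For $q>0$ and $0\le p\le2q$, set $u=\sqrt{p/q}$. From $\log u\le u-1$ we get
$$p\log\frac pq-p+q\le q(u-1)^2(2u+1)\le4(\sqrt p-\sqrt q)^2\,.$$
Summing over the components of $f$ gives $\KL(f(\lambda)|f(\lambda'))\le4h(\lambda,\lambda')^2\le64r^2=\ee$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
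Let $A$ be given by Proposition~\ref{prop:cover} for $K=\Lambda$. We verify \eqref{eq:growth} for a probability $Q$ with masses $q_1,\dots,q_n>0$ at $x_1,\dots,x_n$. The map $\lambda\mapsto\prod_jE_\lambda(x_j)^{q_j}$ attains a positive maximum on $\Lambda$, say at $\lambda^\star$. By Proposition~\ref{prop:dual}, $E_{\lambda^\star}$ maximises $\langle Q,\log E\rangle$ among all e-variables. Define
$$f_j(\lambda)=q_j\frac{E_\lambda(x_j)}{E_{\lambda^\star}(x_j)}\quad(1\le j\le n)\,,\qquad f_0=1-\sum_{j=1}^nf_j\,.$$
The derivative of $\langle Q,\log E_\lambda\rangle$ at $\lambda^\star$ in the direction $\lambda-\lambda^\star$ equals $-f_0(\lambda)$, so $f_0\ge0$ on $\Lambda$. (This is the numeraire property; see \citealp{larsson2025}.) Hence $f=(f_0,\dots,f_n)$ is an affine partition, with $f_0(\lambda^\star)=0$. For the point $\lambda'\in A$ associated with $\lambda^\star$, we obtain
$$\langle Q,\log E_{\lambda^\star}\rangle-\langle Q,\log E_{\lambda'}\rangle=\KL(f(\lambda^\star)|f(\lambda'))\le\ee\,.$$
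By Lemma~\ref{lemma:growth}, $A$ is an $\ee$-pool.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In Proposition~\ref{prop:cover} a single $\lambda'$ serves all partitions, whereas in Lemma~\ref{lemma:affine} it may depend on the partition. This is why a pool can be much smaller than the upper bound suggests, and why a lower bound must select its partition with care. We will use mixtures of partitions with two elements. Define the \emph{width} of $y\in\R^m$ as $\omega(y)=\max_{v\in\Lambda-\Lambda}y\cdot v$.

\begin{lemma}\label{lemma:net}
Let $A$ be an $\ee$-pool for a properly constrained hypothesis. Let $y_1,\dots,y_n$ have width at most $1$, and let $(w_j)$ be a probability vector. For every $\lambda\in\Lambda$ there is $\lambda'\in A$ such that
$$\sum_jw_j\big(y_j\cdot(\lambda-\lambda')\big)^2\le\ee/2\,.$$
\end{lemma}
\begin{proof}
The function $g_j(\lambda)=y_j\cdot\lambda-\min_{u\in\Lambda}y_j\cdot u$ maps $\Lambda$ into $[0,1]$. Apply Lemma~\ref{lemma:affine}(b) to the partition formed by all the $w_jg_j$ and $w_j(1-g_j)$. The resulting divergence is the $w$-average of the divergences between Bernoulli laws with means $g_j(\lambda)$ and $g_j(\lambda')$. By Pinsker's inequality, each of these is at least $2(g_j(\lambda)-g_j(\lambda'))^2$.
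\end{proof}

\subsection{Volume bounds}\label{sec:volume}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $A$ be an $\ee$-pool and $1\le k\le m$. Choose a linear surjection $\Pi:\R^m\to\R^k$ such that, with $K=\Pi\Lambda$, the unit ball $B$ is the ellipsoid of largest volume in $K-K$. Take $u_j$ and $w_j$ from Lemma~\ref{lemma:john}. At a contact point $u_j$, the only possible supporting hyperplane of $K-K$ is that of $B$. So the vectors $y_j=\Pi^\top u_j$ have width $1$.

By Lemma~\ref{lemma:net}, the Euclidean balls of radius $\sqrt{k\ee/2}$ centred at the points of $\Pi A$ cover $K$. Lemma~\ref{lemma:RS} gives $\vol(K)\ge4^{-k}\vol(B)$, and so $\#A\ge4^{-k}(k\ee/2)^{-k/2}=(8k\ee)^{-k/2}$.
\end{proof}

For a simplex the factor $k$ can be dropped. This is the known lower bound for divergence covering \citep{tang2022}, and we recall its proof.

\begin{lemma}\label{lemma:simplex}
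Let $\X$ have $m+1$ points and let $\Hh=\{P\}$, with $P$ fully supported. Then $\Hh$ is properly constrained, has dimension $m$, and $N_\Hh(\ee)\ge(8\ee)^{-m/2}$.
\end{lemma}
\begin{proof}
The centred indicators of $m$ of the points form a proper constraint. The set $\Lambda$ is then a simplex, with barycentric coordinates $f_x(\lambda)=P(\{x\})E_\lambda(x)$. If $\KL(f(\lambda)|f(\lambda'))\le\ee$, the total variation distance between $f(\lambda)$ and $f(\lambda')$ is at most $\sqrt{\ee/2}$, which means that $\lambda-\lambda'\in\sqrt{\ee/2}\,(\Lambda-\Lambda)$. By Lemma~\ref{lemma:RS}, this set has volume at most $(8\ee)^{m/2}\vol(\Lambda)$. We conclude by Lemma~\ref{lemma:affine}(b).
\end{proof}

\subsection{Hypotheses of large dimension}\label{sec:highdim}
The proof of Theorem~\ref{thm:high} uses the pool twice. First, a small pool forces $\Lambda-\Lambda$ to be close to a polytope with few vertices, and such a polytope has a linear image resembling a cross-polytope of large dimension. Second, the pool must approximate all the sparse averages in that image, and so it cannot be small.

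The first step is a form of the result of \citet{bourgain1985} that large subspaces of $\ell_\infty^N$ contain large copies of $\ell_\infty^s$. We prove the version that we need.

\begin{lemma}\label{lemma:cross}
Let $m\ge64$ and let $V=-V$ be a finite set that spans $\R^m$. Assume that $L=\log(3\,\#V)$ is at most $\sqrt m$. For some $s\ge\sqrt m/(32L\log_2(4L))$, there are $y_1,\dots,y_s\in\R^m$ and $v_1,\dots,v_s\in V$ such that
$$y_l\cdot v_l\ge\tfrac14\quad\text{for all }l\,,\qquad\sum_{l=1}^s|y_l\cdot v|\le1\quad\text{for all }v\in V\,.$$
\end{lemma}
\begin{proof}
After a linear change of coordinates, the unit ball is the ellipsoid of least volume containing $\conv V$. The unit vectors in $\conv V$ are extreme points, so they belong to $V$. Lemma~\ref{lemma:john} thus provides a random unit vector $u\in V$ with $\Ex(u\cdot v)^2\le1/m$ for all $v\in V$. Let $u_1,\dots,u_n$ be independent copies of $u$, where $n=\lfloor\sqrt m/8\rfloor\ge\sqrt m/16$.

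Let $\tau=1/(2L)<1$, and say that an index $i$ is \emph{large for $v$} if $|u_i\cdot v|>\tau$. We claim that, with positive probability, every $v\in V$ satisfies
\begin{equation}\label{eq:good}
\#\{i:i\text{ is large for }v\}\le2L\,,\qquad\sum_{i\text{ not large for }v}|u_i\cdot v|\le\tfrac34\,.
\end{equation}
For independent $\xi_i\in[0,1]$, the inequality $\Ex e^{\xi_i}\le e^{2\Ex\xi_i}$ gives $\Pp(\sum_i\xi_i>2\sum_i\Ex\xi_i+L)\le e^{-L}$. The expected number of large indices is at most $n/(m\tau^2)\le L^2/(2\sqrt m)\le L/2$, so the first bound in \eqref{eq:good} fails with probability at most $e^{-L}$. The sum in the second bound has terms in $[0,\tau]$ and expectation at most $n/\sqrt m\le1/8$. So it exceeds $1/4+\tau L=3/4$ with probability at most $e^{-L}$. The claim follows, since $2\,\#V\,e^{-L}<1$. Fix an outcome for which \eqref{eq:good} holds for all $v\in V$.

We now split $\{1,\dots,n\}$ into blocks. Start with $I_1=\{1,\dots,n\}$. While $I_l$ is non-empty, let $v_l\in V$ attain
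$$\varphi_l=\max_{v\in V}\ \sum_{i\in I_l\text{ large for }v}|u_i\cdot v|\,,$$
let $W_l$ be the set of indices in $I_l$ that are large for $v_l$, and put $I_{l+1}=I_l\setminus W_l$. Choosing $v=u_i$ with $i\in I_l$ shows that $\varphi_l\ge1$. By \eqref{eq:good}, $\varphi_l\le\#W_l\le2L$. So the procedure terminates, after at least $n/(2L)$ steps, and $(\varphi_l)$ is a non-increasing sequence in $[1,2L]$.

The range $[1,2L]$ is covered by at most $\log_2(4L)$ intervals of the form $[2^j,2^{j+1})$. Hence there are $s\ge n/(2L\log_2(4L))$ consecutive steps whose values lie in the same interval. Keep these steps only, and relabel them $1,\dots,s$. Define
$$y_l=\frac1{2\varphi_1}\sum_{i\in W_l}\sign(u_i\cdot v_l)\,u_i\,.$$
Then $y_l\cdot v_l=\varphi_l/(2\varphi_1)\ge1/4$. The retained blocks are disjoint subsets of the relabelled set $I_1$. So, for $v\in V$, the definition of $\varphi_1$ and \eqref{eq:good} give $\sum_l|y_l\cdot v|\le(\varphi_1+3/4)/(2\varphi_1)\le1$.
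\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Since $m\ge\ee_0^{-5}$, choosing $\ee_0$ small lets us assume that $m$ exceeds any given absolute constant. Let $A$ be an $\ee$-pool. We can suppose that $\#A\le m^{1/\ee}$, as otherwise there is nothing to prove. Set $V=A-A$.

Let $y$ have width $1$. Apply Lemma~\ref{lemma:net} to this single vector, at a maximiser and at a minimiser of $y\cdot\lambda$ on $\Lambda$. This gives $\max_{v\in V}y\cdot v\ge1-\sqrt{2\ee}\ge1/2$. By homogeneity,
\begin{equation}\label{eq:norming}
\omega(y)\le2\max_{v\in V}y\cdot v\qquad\text{for all }y\in\R^m\,.
\end{equation}
In particular, $V$ spans $\R^m$. Moreover, $L=\log(3\,\#V)\le3m^{1/5}\log m\le\sqrt m$. Lemma~\ref{lemma:cross} therefore yields vectors $y_l$ and $v_l$, for $1\le l\le s$, with $s\ge m^{3/10}/(C\log^2m)\ge m^{1/4}$.

By \eqref{eq:norming}, each of the $2^s$ vectors $\frac12\sum_l\pm y_l$ has width at most $1$. Lemma~\ref{lemma:net}, with uniform weights on these vectors, shows that every $\lambda\in\Lambda$ has a $\lambda'\in A$ with $\sum_l(y_l\cdot(\lambda-\lambda'))^2\le2\ee$. By the triangle inequality, for every $z\in\Lambda-\Lambda$ there is $v\in V$ such that
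\begin{equation}\label{eq:close}
\sum_{l=1}^s\big(y_l\cdot(z-v)\big)^2\le8\ee\,.
\end{equation}

Let $k=\lfloor1/(2048\ee)\rfloor$. Then $k\ge1/(4096\ee)$ and $128k\le m^{1/5}\le s$. For $v\in V$, define
$$G_v=\big\{l\,:\,|y_l\cdot v|\ge1/(8k)\big\}\,,$$
which has at most $8k$ elements. We claim that every $I\subseteq\{1,\dots,s\}$ with $k$ elements satisfies $\#(I\cap G_v)\ge k/4$ for some $v\in V$.

To see this, let $z=\frac1k\sum_{l\in I}\sigma_lv_l\in\Lambda-\Lambda$, with independent uniform signs $\sigma_l$. For $l\in I$, flipping $\sigma_l$ changes $y_l\cdot z$ by at least $1/(2k)$. So $|y_l\cdot z|\ge1/(4k)$ with probability at least $1/2$, and we can fix the signs so that this inequality holds for at least $k/2$ indices in $I$. Take $v$ as in \eqref{eq:close}. At most $8\ee(8k)^2\le k/4$ indices have $|y_l\cdot(z-v)|>1/(8k)$, and the claim follows.

Finally, draw $I$ by sampling $k$ indices uniformly without replacement. Any $j$ specified draws all fall in $G_v$ with probability at most $(8k/s)^j$. Taking $j=\lceil k/4\rceil$, we find
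$$\Pp\big(\#(I\cap G_v)\ge k/4\big)\le2^k(8k/s)^{k/4}=(128k/s)^{k/4}\le m^{-k/80}\,.$$
By the claim, these events cover the probability space as $v$ ranges over $V$. Hence $(\#A)^2\ge\#V\ge m^{k/80}$, which proves the theorem.
\end{proof}

\section{Extensions}\label{sec:ext}
\subsection{Loosely constrained hypotheses}
The proof of the upper bound uses only that some majorising e-class is compact, convex and finite-dimensional. Identifying such a class with a convex body $K$, the same argument gives the following.

\begin{corollary}\label{cor:loose}
Let $\Hh$ be any hypothesis with a majorising e-class that is a compact convex set of affine dimension $m\ge1$. Then $N_\Hh(\ee)\le(816/\sqrt\ee)^m$ for all $\ee\in(0,1]$.
\end{corollary}

This covers the loosely properly constrained hypotheses of \citet[Section~9.2]{clerico2024}, in which some of the constraints are inequalities. Their optimal e-class is obtained from that of the corresponding equality constraints, by requiring the multipliers of the inequalities to be non-negative. Our lower bounds rely on Lemma~\ref{lemma:affine}, and we claim them in this setting only when that requirement is redundant, so that the two optimal e-classes coincide.

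\subsection{Convex families of distributions}
Proposition~\ref{prop:cover} also bounds divergence covering numbers, with no assumption on density ratios or on the number of extreme points.

\begin{corollary}\label{cor:KL}
Let $\mathcal Q$ be a compact convex set of probability measures on a measurable space, with affine dimension $m\ge1$. For $\ee\in(0,1]$, there is a subset of at most $(816/\sqrt\ee)^m$ elements that contains, for each $Q\in\mathcal Q$, some $Q'$ with $\KL(Q|Q')\le\ee$.
\end{corollary}
\begin{proof}
Identify $\mathcal Q$ with a convex body. A finite measurable partition $(S_j)$ of the space defines the affine partition $f_j(Q)=Q(S_j)$. The divergence $\KL(Q|Q')$ is the supremum of $\KL(f(Q)|f(Q'))$ over these partitions, so Proposition~\ref{prop:cover} applies.
\end{proof}

\section{Testing the mean}\label{sec:mean}
\subsection{Bounded random vectors}\label{sec:cube}
Let $\X=[0,1]^m$ and $\mu\in(0,1)^m$, and let $\Hh_\mu$ be the set of distributions with mean $\mu$. This hypothesis is properly constrained and has dimension $m$. Its optimal e-class consists of the non-negative affine functions on the cube that equal $1$ at $\mu$. Every non-negative affine function on the cube is a conic combination of the $x_i$ and the $1-x_i$. So the optimal e-class is the convex hull of the $2m$ \emph{coordinate bets}
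$$x\mapsto x_i/\mu_i\,,\qquad x\mapsto(1-x_i)/(1-\mu_i)\,.$$
These take values in $[0,b]$, where $b=1/\min_i\min\{\mu_i,1-\mu_i\}\ge2$.

\begin{proposition}\label{prop:cube}
For $\ee\in(0,1]$ and $R=\lceil b/\ee\rceil$, we have $N_{\Hh_\mu}(\ee)\le\binom{2m+R-1}R$. If $\ee\le1/m$, then also $N_{\Hh_\mu}(\ee)\le\big(800\sqrt{b/(m\ee)}\big)^m$.
\end{proposition}

Both pools come from rounding the weights of the coordinate bets at random, and then holding back a small part of the capital. The first rounding is Maurey's empirical method \citep{pisier1981}. The second rounds to perfect squares.

\begin{proof}
Fix $E$ in the optimal e-class. We construct a random e-variable $Z$ with $\Ex\log Z(x)\ge\log E(x)-\ee$ whenever $E(x)>0$, and count the possible values of $Z$ as $E$ varies. We repeatedly use that, by concavity,
\begin{equation}\label{eq:chord}
1-e^{-tu}\ge\frac ub\,(1-e^{-tb})\qquad\text{for }u\in[0,b]\,,\ t\ge0\,.
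\end{equation}

For the first bound, write $E$ as a convex combination of coordinate bets, and draw $F_1,\dots,F_R$ independently according to the weights. Let
$$Z=\frac{F_1+\dots+F_R+b}{R+b}\,,$$
a convex combination of e-variables. By \eqref{eq:chord}, $\Ex e^{-tF_r(x)}\le\exp(-E(x)(1-e^{-bt})/b)$. So Lemma~\ref{lemma:addone} applies to $S=\sum_rF_r(x)$, with $a=RE(x)$ and $\kappa=b$. It gives $\Ex\log Z(x)\ge\log E(x)-\log(1+b/R)\ge\log E(x)-\ee$. The function $Z$ is determined by a multiset of $R$ coordinate bets, and there are $\binom{2m+R-1}R$ of these.

For the second bound, Carath\'eodory's theorem lets us write $E=\sum_{i=0}^mp_iF_i$, with distinct coordinate bets $F_i$ and a probability vector $p$ whose largest entry is $p_0$. Let $T=9b/\ee\ge m+1$. Choose $M\in[T,4T)$ so that $Mp_0=4^l$ for an integer $l$. As $Mp_0\ge T/(m+1)\ge1$, we have $l\ge0$. Round the numbers $q_i=Mp_i$ independently to squares $J_i^2$, as in Lemma~\ref{lemma:square}. In particular, $J_0=2^l$. Let
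$$Z=\frac{\sum_iJ_i^2F_i+9b}{\sum_iJ_i^2+9b}\,,$$
which is again an e-variable. By Lemma~\ref{lemma:square} and \eqref{eq:chord}, $S=\sum_iJ_i^2F_i(x)$ satisfies
$$\Ex e^{-tS}\le\exp\Big(-\sum_iq_i\frac{1-e^{-9tF_i(x)}}9\Big)\le\exp\Big(-ME(x)\frac{1-e^{-9bt}}{9b}\Big)\,.$$
Apply Lemma~\ref{lemma:addone} with $\kappa=9b$ to the numerator of $Z$, and Jensen's inequality to its denominator. We get
$$\Ex\log Z(x)\ge\log(ME(x))-\log(M+9b)\ge\log E(x)-\ee\,.$$

It remains to count. There are at most $4^m$ choices for the set $\{F_0,\dots,F_m\}$, and $m+1$ for its element $F_0$. Since $T/(m+1)\le4^l<4T$, there are at most $m+2$ choices for $l$. By the Cauchy--Schwarz inequality, $J_1+\dots+J_m\le\sqrt{mM}+m\le3\sqrt{mT}$. So the number of choices for $(J_1,\dots,J_m)$ is at most
$$\binom{\lfloor3\sqrt{mT}\rfloor+m}m\le\big(4e\sqrt{T/m}\big)^m\le\big(33\sqrt{b/(m\ee)}\big)^m\,.$$
We conclude because $(m+1)(m+2)\le6^m$ and $4\cdot6\cdot33<800$.
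\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extreme}]
Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lemma:simplex}. For the upper bounds on $N^-$, take $\mu$ at the centre of the cube, so that $b=2$. Part (ii) follows from the second bound of Proposition~\ref{prop:cube} and from Theorem~\ref{thm:main} with $k=m$. If $1/m\le\ee\le1$, then $2/\ee\le R\le3/\ee$ and
$$\binom{2m+R-1}R\le\big(e(1+m\ee)\big)^{3/\ee}\le(6m\ee)^{3/\ee}\,.$$
This gives the upper bounds in (iii) and (iv). The lower bound in (iii) is Theorem~\ref{thm:high}. For the one in (iv), take $k=\lfloor1/(8e\ee)\rfloor\in[1,m]$ in Theorem~\ref{thm:main}, which yields $\log N^-(m,\ee)\ge k/2$.
\end{proof}

\subsection{Heavy-tailed distributions}\label{sec:heavy}
Let $\X=\R^n$, and fix $\mu\in\R^n$, $p>1$ and $B>0$. Consider
$$\Hh=\big\{P\,:\,\langle P,\|X-\mu\|^p\rangle\le B\,,\ \langle P,X\rangle=\mu\big\}\,.$$
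By \citet[Sections~9.2 and~10.2]{clerico2024}, its optimal e-class consists of the non-negative functions
$$x\mapsto1+\alpha\cdot(x-\mu)+\beta(\|x-\mu\|^p-B)\,,\qquad\alpha\in\R^n\,,\ \beta\ge0\,.$$
Non-negativity at infinity already forces $\beta\ge0$. So this is also the optimal e-class of the properly constrained hypothesis in which the moment equals $B$. Its dimension is $n+1$, since all $(\alpha,\beta)$ near $(0,1/(2B))$ are allowed. Thus Theorem~\ref{thm:main} applies with $m=n+1$. For real observations it reads
$$\frac1{16\ee}\le N_\Hh(\ee)\le\frac C\ee\qquad\text{for }0<\ee\le1\,,$$
uniformly in $\mu$, $p$ and $B$. Without randomisation, the order is $\ee^{-2}$.

For $p=2$, the set $\Lambda=\{\|\alpha\|^2\le4\beta(1-B\beta)\}$ is an ellipsoid. The same is true when testing that a random vector in a Euclidean ball is centred. Unlike the cube, these hypotheses need exponentially many e-variables for any fixed $\ee<1/4$.

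\begin{proposition}\label{prop:ellipsoid}
Let $\Hh$ be properly constrained, with dimension $m\ge2$. If $\Lambda$ is an ellipsoid and $0<\ee<1/4$, then $N_\Hh(\ee)\ge(4\ee)^{-(m-1)/2}$.
\end{proposition}
\begin{proof}
Let $A$ be an $\ee$-pool, and use affine coordinates in which $\Lambda$ is the unit ball. For a unit vector $u$, apply Lemma~\ref{lemma:affine}(a) at the point $u$ to $g(\lambda)=1+u\cdot\lambda$. This gives $\lambda'\in A$ with $u\cdot\lambda'\ge2e^{-\ee}-1\ge1-2\ee$. So the unit sphere is covered by at most $\#A$ caps $\{u:u\cdot u_0\ge1-2\ee\}$, with $u_0$ a unit vector. The convex hull of such a cap lies in the ball of radius $2\sqrt\ee$ centred at $(1-2\ee)u_0$. Surface area is monotone under inclusion of convex bodies, so each cap covers at most a fraction $(4\ee)^{(m-1)/2}$ of the sphere.
\end{proof}

\section{Conclusion}\label{sec:concl}
The optimal e-class of \citet{clerico2024} cannot be reduced for free, and we have quantified the price of reducing it. For each properly constrained hypothesis of dimension $m$, the smallest pool that loses $\ee$ per round has size of order $\ee^{-m/2}$ as $\ee\to0$. For a fixed small $\ee$ and growing $m$, the shape of the optimal e-class matters much more. The size is exponential in $m$ for simplices and ellipsoids, it is polynomial for the centred cube, and it is never below $m^{c/\ee}$.

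One range is not fully resolved. For $1/m<\ee<m^{-1/5}$, the bounds in Theorem~\ref{thm:extreme}(iv) differ by a factor of order $\log(6m\ee)$. We do not know whether the cube remains extremal there, up to constants in the exponent. Our argument needs $s$ in Lemma~\ref{lemma:cross} to be much larger than $1/\ee$, which fails when $\ee$ is close to $1/m$.

The pools for the cube are explicit. The general construction, in contrast, goes through maximal packings, and we make no claim about its computational cost. An efficient procedure that rounds a given e-variable to a pool of the size in Theorem~\ref{thm:main} would make the result easier to use in strategy design.

\appendix
\section{Technical results}\label{app:tech}
\subsection{Some results from convex geometry}
The following four results are quoted without proof. The first one is Theorems~1.1 and~4.1 and Proposition~3.3 in \citet{burns2010}, combined with the fact, recalled there, that the Monge--Amp\`ere measure of the extremal function of $K$ has total mass $(2\pi)^m$. In their notation, $B_\lambda$ is the unit ball of the norm $v\mapsto\delta_B(\lambda,v)=1/b^*(\lambda,v)$.

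\begin{lemma}[\citealp{burns2010}]\label{lemma:BLMR}
Let $K\subseteq\R^m$ be a convex body. For $\lambda\in\inter K$, the set $B_\lambda$ in \eqref{eq:B} is the closed unit ball of a norm that depends continuously on $\lambda$, and
$$m!\int_{\inter K}\vol(B_\lambda^\circ)\,d\lambda=(2\pi)^m\,.$$
\end{lemma}

\begin{lemma}[\citealp{kuperberg2008}]\label{lemma:kup}
If $B=-B\subseteq\R^m$ is a convex body, then $\vol(B)\vol(B^\circ)\ge\pi^m/m!$.
\end{lemma}

\begin{lemma}[\citealp{rogers1957}]\label{lemma:RS}
If $K\subseteq\R^m$ is a convex body, then $\vol(K-K)\le\binom{2m}m\vol(K)\le4^m\vol(K)$.
\end{lemma}

\begin{lemma}[\citealp{john1948}]\label{lemma:john}
Let $D=-D\subseteq\R^k$ be a convex body. Assume that the unit ball is the ellipsoid of largest volume contained in $D$, or the one of least volume containing $D$. There are finitely many unit vectors $u_j$ on the boundary of $D$, and a probability vector $(w_j)$, such that $\sum_jw_j(u_j\cdot v)^2=\|v\|^2/k$ for all $v\in\R^k$.
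\end{lemma}

\subsection{Some results on random rounding}
The next lemma is the usual calculation behind Laplace's add-one estimator.

\begin{lemma}\label{lemma:addone}
Let $a,\kappa>0$, and let $S\ge0$ be a bounded random variable such that $\Ex e^{-tS}\le\exp(-a(1-e^{-\kappa t})/\kappa)$ for all $t\ge0$. Then $\Ex\log(S+\kappa)\ge\log a$.
\end{lemma}
\begin{proof}
The substitution $u=(1-e^{-\kappa t})/\kappa$ gives
$$\Ex\frac1{S+\kappa}=\int_0^\infty e^{-\kappa t}\,\Ex e^{-tS}\,dt\le\int_0^{1/\kappa}e^{-au}\,du\le\frac1a\,.$$
By Jensen's inequality, $\Ex\log(S+\kappa)\ge-\log\Ex\frac1{S+\kappa}\ge\log a$.
\end{proof}

\begin{lemma}\label{lemma:square}
Let $q\ge0$ and $j=\lfloor\sqrt q\rfloor$. Let $J$ take values in $\{j,j+1\}$, with the probabilities for which $\Ex J^2=q$. Then $\Ex e^{-tJ^2}\le\exp(-q(1-e^{-9t})/9)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
If $j=0$, then $J^2$ is a Bernoulli variable and $\Ex e^{-tJ^2}\le\exp(-q(1-e^{-t}))$. This suffices, since $1-e^{-9t}\le9(1-e^{-t})$.

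Let $j\ge1$. From $1-e^{-u}\le2u/(2+u)$, valid for $u\ge0$, we have $(1-e^{-9t})/9\le t/(1+9t/2)$. If $t\ge2/3$, the right-hand side is at most $t/4$, and the claim follows from $J^2\ge j^2\ge q/4$. If $t\le2/3$, we use that $J^2$ ranges in an interval of length $2j+1\le3\sqrt q$. Hoeffding's lemma gives $\Ex e^{-tJ^2}\le\exp(-qt(1-9t/8))$, and we conclude because
$$\Big(1-\frac{9t}8\Big)\Big(1+\frac{9t}2\Big)=1+\frac{27t}{16}(2-3t)\ge1\,.$$
\end{proof}

\end{document}
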